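\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{myass}{Assumption}
\newtheorem{myproblem}{Problem}
\newtheorem{mythr}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{mypro}{Proposition}
\newtheorem{mylem}{Lemma}
\newtheorem{myrem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{A Square-Root Law for the Length of Open-Loop Experiments in the Co-Design of Event-Triggered and Sparse Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much data is needed to co-design a sparse feedback gain and two relative event triggers for an unknown linear plant with at most $n$ states and $n$ inputs. The plant may be dense and unstable, and the data carry bounded process and measurement noise. We assume that some bounded gain with $s$ nonzero entries has a quadratic certificate, with a known bound on the certificate and on the plant. Fix a decay rate, positive thresholds that are small enough for this rate, and a sufficiently large bound. For $2\le s\le cn$, with $c$ a small constant, the shortest randomized open-loop experiment that yields a bounded stabilizing gain with $s$ entries has length $\Theta(\sqrt{ns\log(n/s)})$. If the sensor trigger monitors only the states that the gain reads, the length falls to $\Theta(s\log(n/s))$. Deterministic procedures need $\Theta(n)$ samples. For small thresholds and a full-state trigger, even adaptive experiments need $\Omega(\sqrt n)$ samples to ensure stability under all errors that the triggers allow. The upper bounds come from one test that is valid for all sparse gains and thresholds at once and loses nothing in sparsity or threshold. Input amplitudes are unrestricted, and the search over sparsity patterns is exhaustive.
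\end{abstract}

\section{Introduction}
A networked control system spends resources on sending signals and on computing inputs. Event-triggered control (ETC) lowers the first cost by sending a signal only after it has changed enough \cite{tabuada,heemels}. Sparse control (SC) lowers the second by using a gain with few nonzero entries \cite{lin}. When the plant is unknown, there is a third cost: the experiment from which the controller is designed.

Direct data-driven methods \cite{depersis,vanwaarde} are available for ETC \cite{postoyan} and for SC \cite{eising}. Yang et al. \cite{yang} recently combined the two. They place relative triggers in the sensor-to-controller (S2C) and controller-to-actuator (C2A) channels and seek, from noisy data, the sparsest gain that tolerates both. Their data richness assumption requires at least $n_x+n_u$ samples, where $n_x$ and $n_u$ are the state and input dimensions. Linear or faster growth is typical of methods that must handle every plant consistent with the data \cite{vanwaarde,peregudin}. Yet the gain found in the first example of \cite{yang} has a single nonzero entry. It is natural to ask whether so simple a controller needs so much data when the plant is large.

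Several works obtain data lengths that are sublinear in the dimension. Fattahi et al. \cite{fattahi} do so for sparse plants, and Fattahi \cite{fattahi2} for the estimation of Markov parameters. Efroni et al. \cite{efroni} come closest to our setting. They learn a sparse optimal gain for plants with a block structure that makes most states irrelevant, and their bounds grow with the number of inputs. Werner and Peherstorfer \cite{werner} exploit a small McMillan degree. Hu et al. \cite{hu} stabilize a noise-free plant with $k$ unstable modes in $O(k\log n_x)$ steps under spectral assumptions, with a gain that is not sparse. None of these works finds a sparse gain for an unstructured plant, and none involves event triggers.

We show that the triggers change the answer. Let $n$ bound $n_x$ and $n_u$, and suppose that a bounded stabilizing gain with $s$ entries exists, with a known conditioning bound $\Gamma$. Our contributions are the following.
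\begin{enumerate}
\item We give a test based on one noisy trajectory of length $\mathrm{poly}(\Gamma)\sqrt{ns\log(en/s)}$. With a prescribed constant probability, it accepts every $s$-sparse design that has a quadratic certificate of conditioning $\Gamma$, and it accepts only stabilizing designs. If the S2C trigger monitors only the states used by the gain, $\mathrm{poly}(\Gamma)\,s\log(en/s)$ samples suffice.
\item We prove that both orders are optimal among open-loop experiments, for $2\le s\le cn$, large fixed $\Gamma$, and fixed positive thresholds compatible with the decay rate. The lower bounds hold without noise and for the trajectories that the triggers actually produce. Deterministic procedures need more than $n/2$ samples.
\item For small thresholds, we prove that adaptive experiments still need $\Omega(\sqrt n)$ samples under the full-state trigger, when stability is required for all errors within the thresholds.
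\end{enumerate}
The data length for the architecture of \cite{yang} is thus the geometric mean of $n$ and the compressed sensing rate $s\log(n/s)$ \cite{candes}. The reason is that a full-state trigger is desensitized by motion in states that the controller never reads. The designer must therefore learn how much energy each actuator spreads over those states.

We use several known ideas. Growing pulses that imitate resets appear in \cite{chen}, and a correlation estimate of the input matrix in \cite{efroni}. Our perturbation identity is related to that of \cite{dean}, and the last step of the stability proof is an integral quadratic constraint argument \cite{megretski}. Square-root rates for quadratic quantities are familiar from statistics \cite{kong} and sketching \cite{li}. The $s\log(n/s)$ lower bound adapts the method of \cite{price}.

Section~\ref{sec:pre} formulates the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} analyzes the three plants behind the lower bounds. Section~\ref{sec:con} concludes, and the remaining proofs are in the Appendix.

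\textit{Notations}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|K\|_0$ for the number of nonzero entries of $K$, and $\be_j$ for a coordinate vector. For an index set $\cI$, $\R^{\cI}$ is the space of vectors supported on $\cI$, and $\Pi_{\cI}$ is the orthogonal projection onto it. The sets $\cI_K$ and $\cJ_K$ index the nonzero rows and columns of $K$. For a matrix power series $X(\zeta)=\sum_{k\ge0}X_k\zeta^k$, let $\|X\|_N\triangleq\sum_{k=0}^N\|X_k\|$, which is submultiplicative. Real subspaces and quadratic forms are extended to complex vectors in the usual Hermitian way. Logarithms are natural.

\section{Preliminaries}\label{sec:pre}
\subsection{Event-Triggered Sparse Control}
Consider the plant
\begin{equation}\label{plant}
x(k+1)=Ax(k)+B\hat u(k)+Ed(k),
\end{equation}
where $A$ and $B$ are unknown and $n_x,n_u\le n$. Fix a decay rate $\rho\in(0,1)$ and put $\bar A=A/\rho$, $\bar B=B/\rho$, and $F_K=\bar A+\bar BK$. For $1\le s\le n$, gains are chosen from
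\[
\cK_s\triangleq\{K\in\R^{n_u\times n_x}:\ \|K\|_0\le s,\ \|K\|\le1\}.
\]
Any other norm bound reduces to this one by a change of input units.

A \emph{design} is a triple $(\sigma_x,\sigma_u,K)\in[0,1]^2\times\cK_s$. The controller computes $u(k)=K\hat x(k)$. The held values $\hat x$ and $\hat u$ are set to $x(k)$ and $u(k)$ at $k=0$ and, respectively, whenever
\begin{equation}\label{detectors}
\|C_K(x(k)-\hat x(k-1))\|>\sigma_x\|C_Kx(k)\|,\qquad
\|u(k)-\hat u(k-1)\|>\sigma_u\|u(k)\|.
\end{equation}
The \emph{full} detector has $C_K=I$ and is the one used in \cite{yang}. The \emph{local} detector has $C_K=\Pi_{\cJ_K}$.

Let $e_x=\Pi_{\cJ_K}(x-\hat x)$ and $e_u=u-\hat u$. The pair $e=(e_x,e_u)$ always lies in $\cE_K\triangleq\R^{\cJ_K}\times\operatorname{range}K$. For $d=0$, the loop satisfies
\begin{equation}\label{loop}
\begin{gathered}
x(k+1)=(A+BK)x(k)+Bw(k),\qquad w\triangleq-Ke_x-e_u,\\
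e\in\cE_K,\qquad \|e_x\|\le\sigma_x\|C_Kx\|,\qquad \|e_u\|\le\sigma_u\|K(x-e_x)\|.
\end{gathered}
\end{equation}
\begin{mydef}
A design is \emph{admissible} if $\rho^{-k}x(k)\to0$ for every solution of \eqref{loop}. It is \emph{weakly admissible} if this holds for the solutions produced by the detectors \eqref{detectors}.
\end{mydef}

\subsection{Certified Designs}
For multipliers $\alpha=(\alpha_1,\alpha_2)\ge0$, define
\[
q(x,e)\triangleq\alpha_1\big(\sigma_x^2\|C_Kx\|^2-\|e_x\|^2\big)+\alpha_2\big(\sigma_u^2\|K(x-e_x)\|^2-\|e_u\|^2\big).
\]
This form is nonnegative along \eqref{loop}. Throughout, $\Gamma\ge4$ is a known number.
\begin{mydef}
A design is \emph{$\Gamma$-certified} if there are $I\preceq P\preceq\Gamma I$ and $\alpha\in[0,\Gamma]^2$ such that, for all $x$ and all $e\in\cE_K$,
\begin{equation}\label{cert}
(F_Kx+\bar Bw)^\top P(F_Kx+\bar Bw)-x^\top Px+q(x,e)\le-\|x\|^2-\|e\|^2.
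\end{equation}
\end{mydef}
This is a strict form of the Lyapunov inequality behind \cite[Theorem 1]{yang}, with $\beta=\rho^2$, imposed on the true plant only. Any strict solution of that inequality can be rescaled to satisfy \eqref{cert} for some $\Gamma$. Taking $e=0$ gives $\|F_K^k\|^2\le\Gamma(1-1/\Gamma)^k$. Since $2\Gamma^{3/2}\le\Gamma^2$, it follows that
\begin{equation}\label{margin}
\sum_{k\ge0}\|F_K^k\|\le\Gamma^2.
\end{equation}

\subsection{Problem Formulation}
During an experiment, the command $u_m$ produces the plant input $u_m-\delta_u$, and $x_m=x+\delta_x$ is recorded.
\begin{myass}\label{ass:bounds}
We have $\|\bar A\|,\|\bar B\|\le\Gamma$, $\|x(0)\|\le\beta_1$, $\|d(k)\|\le\epsilon_d$, $\|\delta_x(k)\|\le\epsilon_x$, and $\|\delta_u(k)\|\le\epsilon_u$. The bounds and $E$ are known. The noise is otherwise arbitrary and may depend on the inputs.
\end{myass}
An experiment is \emph{open-loop} if its commands are drawn in advance, possibly at random, without reference to $(A,B)$. It is \emph{adaptive} if they may also depend on past measurements. Given the thresholds and a detector, let $\mathcal P$ be the class of plants that obey Assumption~\ref{ass:bounds} and have a $\Gamma$-certified design with $K\in\cK_s$.
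\begin{myproblem}\label{prob}
Find the least length $T$ of an experiment from which, for every plant in $\mathcal P$ and every noise, a gain in $\cK_s$ giving an admissible design can be obtained with probability at least $2/3$.
\end{myproblem}
We denote the least open-loop lengths for the two detectors by $T_{\rm full}$ and $T_{\rm loc}$.

\section{Main Results}\label{sec:main}
We describe the experiment, give the test and its guarantee, and then turn to lower bounds.

\subsection{Data Collection}
The experiment is one trajectory made of $2p$ consecutive episodes of $N$ steps, so $T=2pN$. Episode $t$ starts with the command $a_tg_t$, and its other commands are zero. The entries of the vectors $g_t\in\R^{n_u}$ are independent uniform signs. Choose a positive $\bar\epsilon\ge\|E\|\epsilon_d+\Gamma\epsilon_u+(1+\Gamma)\epsilon_x$ and set
\begin{equation}\label{amp}
a_t=\sqrt p\,\rho^{-N}(\Gamma\beta_t+\bar\epsilon),\qquad
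\beta_{t+1}=\Gamma^N(\beta_t+\sqrt n\,a_t+N\bar\epsilon).
\end{equation}
By induction, $\beta_t$ bounds the state at the start of episode $t$.

Split the episodes into two batches $\mathcal T_1,\mathcal T_2$ of size $p$. Let $x_m^t(k)$ be the measurement taken $k$ steps into episode $t$. For $i=1,2$ and $1\le k\le N$, define
\[
\hat G^i_k\triangleq\frac1p\sum_{t\in\mathcal T_i}\frac{x_m^t(k)\,g_t^\top}{\rho^ka_t},\qquad
S_i\triangleq\frac1p\sum_{t\in\mathcal T_i}g_tg_t^\top .
\]
If each episode started from rest and had no noise, $\hat G_k^i$ would equal $G_kS_i$, where $G_k\triangleq\bar A^{k-1}\bar B$. Since $S_i$ has rank at most $p$, these matrices do not determine the plant when $p<n_u$.

\subsection{Co-Design from a Short Experiment}
For a candidate gain $K$, form the empirical closed-loop responses
\begin{equation}\label{rec}
\hat R^i_k=\hat G^i_k+\sum_{j=1}^{k-1}\hat G^i_{k-j}K\hat R^i_j,\qquad
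\hat R^i(\zeta)=\sum_{k=1}^N\hat R^i_k\zeta^k .
\end{equation}
A design is \emph{accepted} if it meets the following two conditions.
\begin{enumerate}
\item[(T1)] $\|\Pi_{\cJ}\hat R^i\Pi_{\cI}\|_N\le2\Gamma^3$ for $i=1,2$ and all $\cI\supseteq\cI_K$, $\cJ\supseteq\cJ_K$ of size at most $2s$.
\item[(T2)] There is $\alpha\in[0,\Gamma]^2$ such that, for all $|\zeta|=1$ and all complex $e\in\cE_K$, the vectors $x_i=\hat R^i(\zeta)w$ satisfy
\[
\hat q\triangleq\alpha_1\big(\sigma_x^2\operatorname{Re}\langle C_Kx_1,C_Kx_2\rangle-\|e_x\|^2\big)+\alpha_2\big(\sigma_u^2\|K(x_1-e_x)\|^2-\|e_u\|^2\big)\le-\tfrac12\|e\|^2 .
\]
\end{enumerate}
Condition (T1) also inspects sensors and actuators that $K$ does not use, which is how it excludes hidden unstable modes. Condition (T2) pairs the two batches because $\|x_1\|^2$ would overestimate the state energy by a term that can be of order $n/p$.

\begin{mythr}\label{thm:upper}
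There are absolute constants $c_1,c_2,c_3$ for which the following holds. Let Assumption~\ref{ass:bounds} hold, and let some $K_\star\in\cK_s$ satisfy \eqref{margin}. Given $\delta\in(0,1)$, put $\ell=s\log(en/s)+\log(1/\delta)$, $N=\lceil\Gamma^{c_1}\rceil$, and
\[
p=\big\lceil\Gamma^{c_2}(\ell+\sqrt{n\ell})\big\rceil\ \text{ (full detector)},\qquad
p=\big\lceil\Gamma^{c_2}\ell\big\rceil\ \text{ (local detector)}.
\]
With probability at least $1-\delta$, simultaneously for all designs and all noise sequences:
\begin{enumerate}
\item[(a)] every $\Gamma$-certified design is accepted;
\item[(b)] every accepted design is admissible, and under process noise its closed loop satisfies
\[
\|x(k)\|\le\Gamma^{c_3}\Big(\rho^k\|x(0)\|+\|E\|\epsilon_d/\sqrt{1-\rho^2}\Big).
\]
\end{enumerate}
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:upper}.

On this event, the sparsest accepted gain for given thresholds is admissible and has no more entries than the sparsest $\Gamma$-certified gain of the true plant. More generally, the infimum of any cost over the accepted designs is at most its infimum over the $\Gamma$-certified ones. One data set therefore covers the whole trade-off among $\sigma_x$, $\sigma_u$, and $\|K\|_0\le s$.

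Theorem~\ref{thm:upper} presumes that a sparse stabilizer exists. A short second experiment protects against this presumption being false.

\begin{mypro}\label{pro:valid}
Let Assumption~\ref{ass:bounds} hold, and let \eqref{margin} hold for some $K_\star$ with $\|K_\star\|\le1$, which may be dense. For any given design, there is a check that uses $\mathrm{poly}(\Gamma)\,s\log(en/\delta)$ further samples and has two properties. A design that is not admissible passes with probability at most $\delta$. A design accepted under the hypotheses and on the event of Theorem~\ref{thm:upper} passes with probability at least $1-\delta$.
\end{mypro}
\textit{Proof}: See Appendix~\ref{app:valid}.

\subsection{Optimality of the Data Length}
\begin{mythr}\label{thm:lower}
Let $\sigma_x,\sigma_u>0$ satisfy $\sigma\triangleq\sigma_x+\sigma_u+\sigma_x\sigma_u<\rho$. There are $\Gamma_0,c>0$, depending only on $\rho,\sigma_x,\sigma_u$, such that for $\Gamma\ge\Gamma_0$ and $2\le s\le cn$:
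\begin{enumerate}
\item[(a)] $T_{\rm full}\ge c\sqrt{ns\log(n/s)}$;
\item[(b)] $T_{\rm loc}\ge c\,s\log(n/s)$;
\item[(c)] for either detector, a deterministic procedure needs $T>n/2$, even if it is adaptive.
\end{enumerate}
These bounds remain true if $A$ is known, $x(0)=0$, there is no noise, and only weak admissibility is required.
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:lower}.

\begin{mycor}\label{cor}
Under the hypotheses of Theorem~\ref{thm:lower}, with constants depending only on $\rho,\sigma_x,\sigma_u,\Gamma$,
\[
T_{\rm full}=\Theta\big(\sqrt{ns\log(n/s)}\big),\qquad T_{\rm loc}=\Theta\big(s\log(n/s)\big),
\]
and the least length of a deterministic procedure is $\Theta(n)$.
\end{mycor}
\textit{Proof}: Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for $\delta=1/3$, using $s\log(en/s)\le n$. The deterministic upper bound is given at the end of Appendix~\ref{app:upper}. $\hfill\square$

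\subsection{Adaptive Experiments}
One might hope to locate the few useful actuators first and then probe them directly. The next result shows that this cannot remove the factor $\sqrt n$.

\begin{mythr}\label{thm:adapt}
There is an absolute constant $\sigma_0>0$ with the following property. Use the full detector with $0<\sigma_x\le\sigma_0$ and $\sigma_u\le\sigma_0$. There are $\Gamma_0,c>0$, depending only on $\rho,\sigma_x$, such that for $\Gamma\ge\Gamma_0$ and $2\le s\le cn$, every adaptive randomized experiment that meets the requirement of Problem~\ref{prob} has $T\ge c\sqrt n$, even without noise.
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:adapt}.

\begin{myrem}
A design that is $\Gamma$-certified for the full detector is also $\Gamma$-certified for the local one, because $\|\Pi_{\cJ_K}x\|\le\|x\|$. For fixed $s$, changing the detector therefore reduces the data length from a power of $n$ to $\log n$ at no cost in certified sparsity or thresholds. We make no claim about how the transmission rates compare.
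\end{myrem}
\begin{myrem}
Our results count samples only. The amplitudes \eqref{amp} grow geometrically so that each pulse dominates the state left by earlier ones. If the plant can be returned to the ball of radius $\beta_1$ between episodes, the constant amplitude $a_1$ suffices, by the same proof. Finding an accepted gain involves a search over $n^{O(s)}$ patterns, and we do not claim an efficient algorithm for large $s$.
\end{myrem}

\section{Examples}\label{sec:ex}
This section analyzes the plants used in the lower bounds. In each, a successful gain must reveal a hidden set of actuators. Examples 1 and 2 use the thresholds of Theorem~\ref{thm:lower} and the following lemma.

\begin{mylem}\label{lem:ex}
Let $\sigma_x,\sigma_u>0$ and $\sigma<\rho$. For either detector:
\begin{enumerate}
\item[(i)] If $A+BK$ has a real eigenvalue $\lambda\le-\rho$, the design is not weakly admissible.
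\item[(ii)] Let $A=-\be_1\be_1^\top$ and $K=\kappa\be_1^\top\in\cK_s$, with $B\kappa=\be_1$ and $\|\kappa\|\ge1/4$. Then the design is $\Gamma$-certified for all $\Gamma$ above a bound that depends only on $\rho,\sigma_x,\sigma_u$.
\end{enumerate}
\end{mylem}
\textit{Proof}: See Appendix~\ref{app:ex}.

Put $h=56/(\sigma_x(1-\rho))$. We call a square matrix $Z$ \emph{regular} if $\|Z\|\le3$, $\|Zv\|\ge\|v\|/2$ whenever $\|v\|_0\le2s$, and every submatrix with at most $s$ rows and $2s$ columns has norm at most $\rho/(2h)$. A \emph{flat $r$-vector} has $r$ entries equal to $\pm r^{-1/2}$ and zeros elsewhere.

\subsection{Example 1: One Mode and Many Actuators}
Let $n_x=1$, $n_u=n$, and
\begin{equation}\label{ex1}
x(k+1)=-x(k)+b^\top\hat u(k).
\end{equation}
By Lemma~\ref{lem:ex}(i), weak admissibility requires $b^\top K>1-\rho$.

Take $b=2\chi+\tau z$, where $\chi$ is a flat $s$-vector, $\tau=(1-\rho)/4$, and $\|z\|\le2$. Then $b^\top\chi\in[3/2,5/2]$. Lemma~\ref{lem:ex}(ii) with $\kappa=\chi/(b^\top\chi)$ places the plant in $\mathcal P$ for large $\Gamma$. Any weakly admissible $K\in\cK_s$ has $1-\rho<\|\Pi_{\cI_K}b\|\le2\|\Pi_{\cI_K}\chi\|+2\tau$, and hence
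\begin{equation}\label{overlap1}
|\cI_K\cap\operatorname{supp}\chi|\ge\tau^2s .
\end{equation}

\subsection{Example 2: A Hidden Quiet Direction}
Let $m=2\lfloor(n-1)/2\rfloor$, $x=(\xi,y)\in\R\times\R^m$, and $n_u=m$. Take an index $j$ in the first half of the inputs, a flat $(s-1)$-vector $\chi$ supported in the second half, and a regular $Z\in\R^{m\times m}$. With $\phi=(\be_j+\chi)/\sqrt2$, consider
\begin{equation}\label{ex2}
\xi(k+1)=-\xi(k)+2\hat u_j(k),\qquad y(k+1)=H\hat u(k),\qquad H=hZ(I-\phi\phi^\top).
\end{equation}
Since $H\phi=0$, Lemma~\ref{lem:ex}(ii) with $\kappa=\phi/\sqrt2$ places the plant in $\mathcal P$ for large $\Gamma$. We claim that, under the full detector, any weakly admissible $K=[\,k_\xi\ \ K_y\,]\in\cK_s$ satisfies
\begin{equation}\label{overlap2}
|\cI_K\cap\operatorname{supp}\chi|\ge(s-1)/2\ge s/4 .
\end{equation}

Let $L=K_yH\Pi_{\cI_K}$. It involves at most $s$ rows and $2s$ columns of $Z$, so $\|L\|\le\rho/2$. For real $\lambda$ with $|\lambda|\ge\rho$, put
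\[
u^\lambda=(I-L/\lambda)^{-1}k_\xi\in\R^{\cI_K},\qquad x^\lambda=(1,Hu^\lambda/\lambda).
\]
Then $Kx^\lambda=u^\lambda$ and $\frac23\|k_\xi\|\le\|u^\lambda\|\le2\|k_\xi\|$. Moreover, $(A+BK)x^\lambda=\lambda x^\lambda$ if $\lambda+1-2u^\lambda_j=0$. If $\|k_\xi\|\le(1-\rho)/4$, the last expression is negative at $\lambda=-2$ and nonnegative at $\lambda=-\rho$. It then has a root in between, contrary to Lemma~\ref{lem:ex}(i). Hence $u\triangleq u^1$ satisfies $\|u\|>(1-\rho)/6$.

Start the loop at $x(0)=(1,Hu)$. Until the sensor transmits again, $\hat u=u$, $y=Hu$, and $\xi$ alternates between $1$ and $2u_j-1$. The sensor error is at most $|2u_j-2|\le14\|u\|/(1-\rho)$. Since the state must converge, the sensor must transmit again, which requires $\sigma_x\|Hu\|<14\|u\|/(1-\rho)$. By the choice of $h$, this means $\|Z(I-\phi\phi^\top)u\|<\|u\|/4$. Regularity gives $\|(I-\phi\phi^\top)u\|<\|u\|/2$, so $(\phi^\top u)^2>\frac34\|u\|^2$. Thus $\|\Pi_{\cI_K}\phi\|^2>3/4$ and $\|\Pi_{\cI_K}\chi\|^2>1/2$, which proves \eqref{overlap2}.

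\subsection{Example 3: A Hidden Quiet Relay}
Let $m=\lfloor(n-1)/2\rfloor$, $x=(\xi,r,y)\in\R\times\R^m\times\R^m$, and $u=(u_0,u')\in\R\times\R^m$. For an index $j\le m$ and a regular $Z$, define the plant by
\begin{equation}\label{ex3}
\bar Ax+\bar Bu=\big(\tfrac32\xi+\tfrac14u_0,\ \ \tfrac94u',\ \ hZ(I-\be_j\be_j^\top)u'\big).
\end{equation}
A bounded gain from $\xi$ to $u_0$ is too weak, so the signal has to be amplified through $r$. Only the $j$-th relay does this without exciting $y$.

Consider the gain $u_0=-r_j$, $u'=\xi\be_j$, which lies in $\cK_2$. Its matrix $F_K$ consists of the block $\left[\begin{smallmatrix}3/2&-1/4\\9/4&0\end{smallmatrix}\right]$, with double eigenvalue $3/4$, and zeros. Also, $\bar B$ has norm $9/4$ on the range of this gain. Let $F_K^\top P_0F_K-P_0=-I$. For an absolute constant $a$,
\[
(F_Kx+\bar Bw)^\top P_0(F_Kx+\bar Bw)-x^\top P_0x\le-\tfrac12\|x\|^2+a\|e\|^2 .
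\]
Hence \eqref{cert} holds with $P=4P_0$ and $\alpha_1=\alpha_2=4(a+1)$ whenever $\sigma_x,\sigma_u\le\sigma_0\triangleq(12(a+1))^{-1/2}$. The plant therefore lies in $\mathcal P$ for large $\Gamma$.

We claim that, under the full detector, every admissible $K\in\cK_s$ uses the input $u'_j$. First, admissibility implies $\sigma_x\|\bar BK\|<1$. Otherwise, take $e_u=0$ and $e_x=\pm\sigma_x\|x\|v$, where $v\in\R^{\cJ_K}$ is a top right singular vector of $\bar BK$. At every step, one of the signs gives $\|x(k+1)\|\ge\rho\|x(k)\|$.

Let $K'$ consist of the rows of $K$ that drive $u'$, and suppose that its $j$-th row is zero. Regularity gives $\frac h2\|K'\|\le\|\bar BK\|<1/\sigma_x$, so $\|K'\|\le1/28$. Iterate $x^+=F_Kx$ from $(1,0,0)$, and let $\omega$ be the norm of the entries of $(r,y)$ that $K$ reads. If $\omega\le|\xi|$, then $|u_0|\le2|\xi|$ and $\|u'\|\le|\xi|/14$. Therefore
\[
|\xi^+|\ge|\xi|,\qquad \omega^+\le(\tfrac94+\tfrac12)\|u'\|\le|\xi^+|.
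\]
By induction $|\xi|\ge1$ at all times, which contradicts admissibility for $e=0$. This proves the claim.

\section{Conclusion}\label{sec:con}
For fixed conditioning and thresholds, in the range covered by Theorem~\ref{thm:lower}, we determined the order of the open-loop data length needed to co-design ETC and SC. Sparsity of the gain saves data even when the plant is dense. The size of the saving is decided by what the sensor trigger monitors. Three questions remain open: the exact order for adaptive experiments, the least input energy, and whether the same lengths can be reached in time polynomial in both $n$ and $s$.

\appendix
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We write $X\lesssim Y$ if $X\le\Gamma^cY$ for an absolute constant $c$ that does not depend on the choice of $N$ and $p$. For $K\in\cK_s$, define the formal series
\[
Q=(I-\zeta F_K)^{-1},\qquad R=\zeta Q\bar B,\qquad G=\sum_{k\ge1}G_k\zeta^k .
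\]
Then $\|R\|_N\le\Gamma\|Q\|_N$ and
\begin{equation}\label{RG}
R=G+GKR=G+RKG.
\end{equation}
Let $Q_\star,R_\star$ be the series of $K_\star$, and let $\Delta=K-K_\star$. Since $Q_\star^{-1}-Q^{-1}=\zeta\bar B\Delta$, we have
\begin{equation}\label{resolvent}
Q=Q_\star+R\Delta Q_\star,\qquad R=R_\star+R_\star\Delta R .
\end{equation}

\emph{Step 1: The random event.} For index sets $\cI,\cJ$ of size at most $2s$ and $i=1,2$, put
\[
\cV^i=\R^{\cJ}+\sum_{k=1}^NG_k\big(\R^{\cI}+S_{3-i}\R^{\cI}\big),\qquad
\cW^i=\R^{\cI}+\sum_{k=1}^NG_k^\top\cV^i .
\]
The space $\cW^i$ has dimension at most $8sN^2$. It is independent of $S_i$ and does not depend on $K$ or on the noise. If $\cI_K\subseteq\cI$ and $\cJ_K\subseteq\cJ$, the two forms of \eqref{RG} give, for $k\le N$,
\begin{equation}\label{incl}
R_k\big(\R^{\cI}+S_{3-i}\R^{\cI}\big)\subseteq\cV^i,\qquad R_k^\top\cV^i\subseteq\cW^i .
\end{equation}

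We use the following consequence of \cite[Theorem 4.6.1]{vershynin}. If $\Pi$ is the orthogonal projection onto a fixed subspace of dimension $d$, then with probability at least $1-2e^{-t}$,
\[
\|\Pi(S_i-I)\Pi\|\le C\max\big\{\sqrt{(d+t)/p},\ (d+t)/p\big\},
\]
where $C$ is absolute. There are at most $(en/s)^{4s}$ pairs $(\cI,\cJ)$. Take $t=4s\log(en/s)+\log(8/\delta)$. Apply the bound to the whole input space and, conditionally on $S_{3-i}$, to every $\cW^i$. For a large absolute $C_0$, set
\[
\eta=C_0N\sqrt{\ell/p},\qquad \Lambda=C_0\sqrt{1+n/p}.
\]
We will choose $p$ so that $\eta\le\Gamma^{-12}$. Then, with probability at least $1-\delta$, for all $\cI,\cJ,i$,
\begin{equation}\label{event}
|\langle v,(S_i-I)v'\rangle|\le\eta\|v\|\|v'\|\quad(v,v'\in\cW^i),\qquad \|(S_i-I)\Pi_{\cI}\|\le\Lambda .
\end{equation}
The second bound uses $\|S_i\Pi_{\cI}\|^2\le\|S_i\|\,\|\Pi_{\cI}S_i\Pi_{\cI}\|$. The rest of the proof is deterministic.

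\emph{Step 2: The error identity.} Let $D^i=\sum_{k=1}^ND_k^i\zeta^k$, where $D_1^i=\hat G_1^i-\bar BS_i$ and $D_k^i=\hat G_k^i-\bar A\hat G_{k-1}^i$ for $k\ge2$. The residuals $x_m^t(1)-a_tBg_t$ and $x_m^t(k)-Ax_m^t(k-1)$, $k\ge2$, have norm at most $\Gamma\beta_t+\bar\epsilon$. By \eqref{amp} and \eqref{event}, for $v\in\R^{\cI}$,
\[
\|D_k^iv\|\le p^{-3/2}\sum_{t\in\mathcal T_i}|g_t^\top v|\le\sqrt{v^\top S_iv/p}\le\sqrt{2/p}\,\|v\|.
\]
Hence
\begin{equation}\label{noise}
\|D^i\Pi_{\cI}\|_N\le\eta .
\end{equation}
Let $\hat G^i=\sum_{k=1}^N\hat G_k^i\zeta^k$. Modulo $\zeta^{N+1}$, we have $(I-\zeta\bar A)\hat G^i=\zeta\bar BS_i+D^i$ and $\hat R^i=\hat G^i(I+K\hat R^i)$. Together these give
\[
(I-\zeta F_K)\hat R^i=\zeta\bar B+\big(\zeta\bar B(S_i-I)+D^i\big)(I+K\hat R^i).
\]
For $\cI\supseteq\cI_K$ and $\cJ\supseteq\cJ_K$, we obtain, again modulo $\zeta^{N+1}$,
\begin{equation}\label{identity}
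(\hat R^i-R)\Pi_{\cI}=\big(R(S_i-I)+QD^i\big)\Pi_{\cI}V^i,\qquad V^i=\Pi_{\cI}+K\Pi_{\cJ}\hat R^i\Pi_{\cI}.
\end{equation}
Only closed-loop series multiply the errors here, so open-loop growth does not amplify them. By \eqref{incl} and \eqref{event}, $\|\Pi_{\cJ}R_k(S_i-I)\Pi_{\cI}\|\le\eta\|R_k\|$. Writing $\hat r=\|\Pi_{\cJ}\hat R^i\Pi_{\cI}\|_N$, we conclude that
\begin{equation}\label{block}
\|\Pi_{\cJ}(\hat R^i-R)\Pi_{\cI}\|_N\le2\Gamma\eta\,\|Q\|_N(1+\hat r).
\end{equation}

\emph{Step 3: Condition (T1).} For a $\Gamma$-certified design, \eqref{margin} and \eqref{block} give $\hat r\le\Gamma^3+2\Gamma^3\eta(1+\hat r)$. Thus $\hat r\le2\Gamma^3$, and (T1) holds.

Conversely, let $K$ satisfy (T1). Take $\cI=\cI_K\cup\cI_{K_\star}$, $\cJ=\cJ_K\cup\cJ_{K_\star}$, and $r=\|\Pi_{\cJ}R\Pi_{\cI}\|_N$. Since $\Delta=\Pi_{\cI}\Delta\Pi_{\cJ}$, \eqref{resolvent} yields
\[
Q=Q_\star+R_\star\Delta Q_\star+R_\star\Delta(\Pi_{\cJ}R\Pi_{\cI})\Delta Q_\star .
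\]
As $\|\Delta\|\le2$, we get $\|Q\|_N\le\Gamma^2+2\Gamma^5+4\Gamma^5r\le\Gamma^6(1+r)$. On the other hand, (T1) and \eqref{block} give $r\le2\Gamma^3+5\Gamma^4\eta\|Q\|_N$. Since $5\Gamma^{10}\eta\le1/2$, it follows that
\[
\sum_{k=0}^N\|F_K^k\|=\|Q\|_N\le M\triangleq\Gamma^{11}.
\]
This bound does not depend on $N$. Hence $\|F_K^{k_0}\|\le M/N$ for some $1\le k_0\le N$. For $N\ge2M$, submultiplicativity gives
\begin{equation}\label{tail}
\sum_{k\ge0}\|F_K^k\|\le2M,\qquad \sum_{k\ge N}\|F_K^k\|\le2M^2/N .
\end{equation}

\emph{Step 4: Condition (T2).} Let $K$ satisfy (T1), and now take $\cI=\cI_K$ and $\cJ=\cJ_K$. Fix $|\zeta|=1$ and a unit vector $e\in\cE_K$, so that $w$ is supported on $\cI$ and $\|w\|\le2$. Put $x=R(\zeta)w$ and $x_0=\sum_{k\le N}\zeta^kR_kw$. By \eqref{tail} and \eqref{block},
\[
\|x\|,\|x_0\|\lesssim1,\qquad \|x-x_0\|\lesssim1/N,\qquad \|\Pi_{\cJ}(x_i-x_0)\|\lesssim\eta .
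\]
For the local detector, this gives $|\hat q-q(x,e)|\lesssim\eta+1/N$ for every $\alpha\in[0,\Gamma]^2$.

For the full detector, we must also estimate $\langle x_1,x_2\rangle$. By \eqref{identity} and \eqref{noise}, $x_i=x_0+y_i+z_i$, where $\|z_i\|\lesssim\eta$ and
\[
y_i=\sum_{k=1}^NR_k(S_i-I)v_k^i,\qquad v_k^i=\sum_{j=0}^{N-k}\zeta^{k+j}V_j^iw .
\]
Each $v_k^i$ is supported on $\cI$ and satisfies $\|v_k^i\|\lesssim1$. Since $\|R\|_N\lesssim1$, \eqref{incl} and \eqref{event} give
\[
\|y_i\|\lesssim\Lambda,\qquad |\langle v,y_i\rangle|\lesssim\eta\|v\|\quad\text{for all }v\in\cV^i .
\]
By \eqref{incl}, $x_0\in\cV^1\cap\cV^2$ and $y_2\in\cV^1$. Therefore each term on the right of
\[
\langle x_1,x_2\rangle-\|x_0\|^2=\langle x_0,y_2\rangle+\langle y_1,x_0+y_2\rangle+\langle z_1,x_2\rangle+\langle x_0+y_1,z_2\rangle
\]
has modulus $\lesssim\eta\Lambda$. Hence $|\hat q-q(x,e)|\lesssim\eta\Lambda+1/N$, where $\eta\Lambda=C_0^2N\sqrt{\ell/p+n\ell/p^2}$.

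Now choose $c_1$ large, and then $c_2$ large. For either detector, we obtain $N\ge2M$, $\eta\le\Gamma^{-12}$, and
\begin{equation}\label{close}
|\hat q-q(R(\zeta)w,e)|\le\tfrac14\|e\|^2\quad\text{whenever $K$ satisfies (T1).}
\end{equation}
For $x=R(\zeta)w$ we have $F_Kx+\bar Bw=\zeta^{-1}x$, so \eqref{cert} implies $q(x,e)\le-\|e\|^2$. With Step 3 and \eqref{close}, this proves (a). For an accepted design, \eqref{close} gives
\begin{equation}\label{fdi}
q(R(\zeta)w,e)\le-\tfrac14\|e\|^2\qquad(|\zeta|=1,\ e\in\cE_K).
\end{equation}

\emph{Step 5: Stability.} Take a solution of \eqref{loop} for an accepted design, with $Ed(k)$ added to the state equation. Fix a time $k_1$, and replace $e(k)$ and $d(k)$ by zero for $k\ge k_1$. This leaves $x(0),\dots,x(k_1)$ unchanged and keeps $q\ge0$ at all times. Put $\tilde x(k)=\rho^{-k}x(k)$, $\tilde e(k)=\rho^{-k}e(k)$, and $\tilde d(k)=\rho^{-k-1}Ed(k)$. Then $\tilde x$ is the response to $\tilde e$ through $R$ plus the response $f$ to $x(0)$ and $\tilde d$. By \eqref{tail}, $\|f\|_{\ell_2}\lesssim\|x(0)\|+\|\tilde d\|_{\ell_2}$. Parseval's identity and \eqref{fdi} give, for an absolute $c$,
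\[
0\le\sum_kq(\tilde x(k),\tilde e(k))\le-\tfrac14\|\tilde e\|_{\ell_2}^2+\Gamma^c\big(\|f\|_{\ell_2}\|\tilde e\|_{\ell_2}+\|f\|_{\ell_2}^2\big).
\]
Thus $\|\tilde e\|_{\ell_2}\lesssim\|f\|_{\ell_2}$, and so $\|\tilde x\|_{\ell_2}\lesssim\|x(0)\|+\|\tilde d\|_{\ell_2}$, uniformly in $k_1$. For $d=0$, letting $k_1\to\infty$ proves admissibility. The bound in (b) follows from $\rho^{k_1}\|\tilde d\|_{\ell_2}\le\|E\|\epsilon_d/\sqrt{1-\rho^2}$. $\hfill\square$

\emph{The deterministic experiment.} Take $p=n_u$, and use the pulses $\sqrt{n_u}\,\be_1,\dots,\sqrt{n_u}\,\be_{n_u}$ in each batch. Then $S_i=I$, so \eqref{event} holds with $\Lambda=1$ and any $\eta>0$. Multiplying the formula for $a_t$ in \eqref{amp} by $N/\eta$ ensures \eqref{noise}. For small enough $\eta$, the rest of the proof applies with $T=2n_uN$.

\subsection{Proof of Proposition~\ref{pro:valid}}\label{app:valid}
Run at most $s+1$ episodes of length $N'+1$, with pulses along $\be_j$ for $j\in\cI_K$ and along one standard Gaussian vector $g$. The recursion $R=G+GKR$ expresses $R_k\Pi_{\cI_K}$ and $R_kg$ as polynomials in the ideal responses to these pulses, which are bounded a priori. Amplitudes chosen large enough, in the manner of \eqref{amp}, therefore give them within $\nu=2^{-N'}$ for $k\le N'+1$. Let $\hat y_k$ be the estimate of $R_kg$, and let $Y(\zeta)$ be the estimate of $\sum_{k\le N'}\zeta^kR_k\Pi_{\cI_K}$.

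For a fixed matrix $X$, we have $\PP(\|Xg\|<t\|X\|)\le t$. Hence, with probability at least $1-\delta$,
\[
\|R_k\|\le\varphi_k\triangleq(N'+1)(\|\hat y_k\|+\nu)/\delta\qquad(k\le N'+1).
\]
Put $\varphi=\sum_{k\le N'}\varphi_k$, $\psi=\varphi_{N'+1}$, and $\mu=N'\nu+2\Gamma^2(1+2\varphi)\psi$. The design \emph{passes} if $4\Gamma^2\psi\le1$ and there is $\alpha\in[0,\Gamma]^2$ such that $q(Xw,e)\le-\|e\|^2/8$ whenever $|\zeta|=1$, $\|X-Y(\zeta)\|\le\mu$, and $e\in\cE_K$.

Suppose that the bounds $\varphi_k$ hold and the design passes. Since $R_{N'+1+k}=F_K^kR_{N'+1}$, \eqref{resolvent} gives $\|Q\|_L\le\Gamma^2(1+2\varphi+2\psi\|Q\|_L)$ for every $L$. Thus $\sum_k\|F_K^k\|\le2\Gamma^2(1+2\varphi)$ and $\|R(\zeta)\Pi_{\cI_K}-Y(\zeta)\|\le\mu$. So \eqref{fdi} holds with $1/8$ in place of $1/4$. Step 5 above, with different constants, proves admissibility.

Now suppose that the design satisfies \eqref{tail} and \eqref{fdi}. Some power of $F_K$ of order at most $5M$ has norm at most $1/2$, so $\|F_K^k\|\le4M\,2^{-k/(5M)}$. With probability at least $1-\delta$ we have $\|g\|^2\le n/\delta$, and then $\psi,\mu\lesssim(N'n/\delta)^3\,2^{-N'/(5M)}$. Take $N'=\lceil\Gamma^c\log(en/\delta)\rceil$. For a large absolute $c$, both numbers are below any prescribed power of $1/\Gamma$. Every $X$ in the check is within $\mu+N'\nu+\sum_{k>N'}\|R_k\|$ of $R(\zeta)\Pi_{\cI_K}$, and this is equally small. By \eqref{fdi}, the design passes. $\hfill\square$

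\subsection{Proof of Lemma~\ref{lem:ex}}\label{app:ex}
(i) Let $x(0)$ be a real eigenvector for $\lambda$. Along $x(k)=\lambda^kx(0)$, each of $C_Kx$ and $Kx$ is either zero or reverses its sign at every step. Both thresholds are below one, so each nonzero signal is transmitted at every step. The detectors therefore produce this solution, and $\rho^{-k}x(k)\not\to0$.

(ii) Here $F_K=0$. Write $e_x=t_1\be_1$, $e_u=t_2\kappa$, and $\xi=\be_1^\top x$, and put
\[
Y=\frac{t_1^2}{\sigma_x}+\frac{t_2^2}{\sigma_u(1+\sigma_x)}\ge\|e\|^2 .
\]
The Cauchy--Schwarz inequality gives $\|Bw\|^2=(t_1+t_2)^2\le\sigma Y$ and $(\xi-t_1)^2\le(1+\sigma_x)(\xi^2+t_1^2/\sigma_x)$. With $\gamma=(1-\sigma/\rho)^{-1}$, take
\[
P=\gamma I,\qquad \alpha_1=\frac{\gamma(1+\sigma_u)}{\rho\sigma_x},\qquad \alpha_2=\frac{\gamma}{\rho\sigma_u(1+\sigma_x)\|\kappa\|^2}.
\]
Then $q\le\gamma(\sigma\|x\|^2-Y)/\rho$. The left side of \eqref{cert} is at most $-\gamma(1-\sigma/\rho)(\|x\|^2+Y/\rho)\le-\|x\|^2-\|e\|^2$. $\hfill\square$

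\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $x(0)=0$ and no noise. We choose $c$ small, which also forces $n\ge2/c$ to be large.

\emph{Regular matrices.} The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{davidson}. Let $Z\in\R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge n/4$. Apply the bound with $t=\rho\sqrt m/(4h)$ to $\sqrt mZ$ and to its $m\times2s$ and $s\times2s$ submatrices. There are at most $3(em/s)^{3s}$ such matrices. For $s\le cn$, a union bound shows that $Z$ is regular with probability at least $0.9$.

\emph{A change of measure.} For laws $\PP,\PP_0$ and an event $\mathcal A$, the data processing inequality gives
\[
\PP(\mathcal A)\log\frac1{\PP_0(\mathcal A)}\le\mathrm{KL}(\PP\|\PP_0)+\log2 .
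\]
Let $\chi$ be a uniformly random flat vector with at most $s$ nonzero entries among at least $n/4$ coordinates. Suppose that $\chi$ is independent of the returned gain $K$ under $\PP_0$. Suppose also that $\mathcal A$ implies $|\cI_K\cap\operatorname{supp}\chi|\ge\theta s$ for a fixed $\theta>0$. A union bound over the subsets of $\cI_K$ gives $\PP_0(\mathcal A)\le2^s(4s/n)^{\theta s}$. Hence, for small $c$,
\begin{equation}\label{fano}
\PP(\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad \mathrm{KL}(\PP\|\PP_0)\ge\tfrac\theta8\,s\log(n/s).
\end{equation}
In parts (a) and (b), the columns of $U$ form an orthonormal basis for the span of the commands. There are at most $T$ of them, and $U$ is independent of the plant. All laws are joint laws of the hidden indices and signs, the randomness of the procedure, and the observations.

\emph{Part (a).} In Example 2, draw $j$ and $\chi$ uniformly and $Z$ Gaussian, all independently. The data are determined by the commands, $j$, and the observation $Z(I-\phi\phi^\top)U$. Put $v=U^\top\phi$. Given $\phi$ and $U$, the rows of the observation are independent with law $\mathcal N(0,(I-vv^\top)/m)$. Define $\PP_0$ by replacing the observation with $ZU$. Under $\PP_0$, the gain is independent of $\chi$.

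We may assume $T\le m/20$, since otherwise (a) holds. As $\EE\phi\phi^\top=I/m$, we have $\EE\|v\|^2\le T/m$. So the event $\mathcal B=\{\|v\|^2\le10T/m\}$ has probability at least $0.9$. On $\mathcal B$ we have $\|v\|^2\le1/2$, and the conditional divergence between the two observations is
\[
\frac m2\big(-\|v\|^2-\log(1-\|v\|^2)\big)\le\frac m2\|v\|^4\le\frac{50T^2}m .
\]
Let $\PP$ use the true observation on $\mathcal B$ and $ZU$ outside $\mathcal B$. Then $\mathrm{KL}(\PP\|\PP_0)\le50T^2/m$. Let $\mathcal A$ be the intersection of $\mathcal B$ and \eqref{overlap2}. When $Z$ is regular, the plant lies in $\mathcal P$ and the procedure succeeds with probability at least $2/3$. Thus $\PP(\mathcal A)\ge0.9\cdot\frac23-0.1=\frac12$. Now \eqref{fano} with $\theta=1/4$ gives $T^2\ge ms\log(n/s)/1600$.

\emph{Part (b).} In Example 1, draw $\chi$ uniformly and $z\sim\mathcal N(0,I/n)$. Then $\|z\|\le2$ with probability at least $0.9$, so \eqref{overlap1} has probability at least $0.6$. The data are determined by the commands and $U^\top b$. Define $\PP_0$ by replacing $U^\top b$ with $\tau U^\top z$. The divergence equals $2n\,\EE\|U^\top\chi\|^2/\tau^2\le2T/\tau^2$. Now apply \eqref{fano} with $\theta=\tau^2$.

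\emph{Part (c).} Let $T\le n/2$, and run the procedure for \eqref{ex1} on measurements that are all zero. Let $\Pi$ project onto the orthogonal complement of its commands. Since $\operatorname{Tr}\Pi\ge n/2$, some diagonal entry satisfies $\Pi_{jj}\ge1/2$. The two plants with $b=\pm2\Pi\be_j$ both produce zero measurements. Both lie in $\mathcal P$, by Lemma~\ref{lem:ex}(ii) with $\kappa=\be_j/b_j$. No gain satisfies $b^\top K>1-\rho$ for both. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}
In Example 3, draw $j$ uniformly and $Z$ Gaussian as above. Since $Z$ is regular with probability at least $0.9$, the returned gain uses $u'_j$ with probability at least $0.6$. Fix the randomness of the procedure so that this remains true. Assume $T\le10^{-4}\sqrt m$ and $s\le m/10$.

Each sample reveals only the product of $Z(I-\be_j\be_j^\top)$ with one vector. By Gram--Schmidt orthogonalization, we may assume that the procedure adaptively chooses orthonormal vectors $U_1,\dots,U_T$ and observes $Y_t=\sqrt m\,Z(I-\be_j\be_j^\top)U_t$. Let $\PP_j$ be the law of these observations. Let $\PP_0$ be their law when the factor $I-\be_j\be_j^\top$ is removed. Under $\PP_0$, the $Y_t$ are independent standard Gaussian vectors.

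Put $v_t=\be_j^\top U_t$, $v=(v_1,\dots,v_T)$, and $X_t=\sum_{l\le t}v_lY_l$. Given the past, $U_t$ is fixed, so the conditional law of $Y_t$ is the same as for queries fixed in advance. Multiplying these conditional densities gives, on $\{\|v\|<1\}$, the density of $m$ independent $\mathcal N(0,I-vv^\top)$ rows. Therefore
\[
\log\frac{d\PP_j}{d\PP_0}=-\frac m2\log(1-\|v\|^2)-\frac{\|X_T\|^2}{2(1-\|v\|^2)} .
\]
Let $\vartheta=10^{-3}/\sqrt m$ and $\mathcal M=\|X_T\|^2-m\|v\|^2$. On $\{\|v\|^2\le\vartheta\}$, the right side is at least $-m\vartheta^2-|\mathcal M|$.

To bound $\mathcal M$ under $\PP_0$, replace $v_t$ by zero from the first time at which $\sum_{l\le t}v_l^2$ would exceed $\vartheta$. This keeps $v_t$ predictable and changes nothing on $\{\|v\|^2\le\vartheta\}$. Then $X_t$ is a martingale, and Doob's inequality gives $\EE\max_t\|X_t\|^2\le4m\vartheta$. Also, $\mathcal M$ is the sum of the martingale differences $2v_t\langle X_{t-1},Y_t\rangle+v_t^2(\|Y_t\|^2-m)$. Hence
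\[
\EE\mathcal M^2=\EE\sum_t\big(4v_t^2\|X_{t-1}\|^2+2mv_t^4\big)\le18m\vartheta^2 ,
\]
and $\PP_0(\|v\|^2\le\vartheta,\ |\mathcal M|>0.05)\le0.01$.

Now average over $j$ under $\PP_0$, where the queries and the gain do not depend on $j$. The gain uses $u'_j$ with probability at most $s/m\le0.1$. The mean of $\|v\|^2$ is $T/m$, so $\|v\|^2>\vartheta$ with probability at most $T/(m\vartheta)\le0.1$. Thus, with probability at least $0.79$, the gain omits $u'_j$, $\|v\|^2\le\vartheta$, and $|\mathcal M|\le0.05$. On this event $d\PP_j/d\PP_0\ge0.9$. Under the true law, the gain therefore omits $u'_j$ with probability greater than $0.7$, which is a contradiction. $\hfill\square$

\end{document}
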